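# Local Dependence or Latent Structure? Separation, Imitation and Testing for Local Triangle Models with Weak Transitivity

Claude

*Autonomous unpublished manuscript*

**Summary.** Random graph models with local dependence let edges interact directly inside neighborhoods, whereas latent variable models make edges independent given hidden attributes of nodes. We determine when data can tell the local triangle model of Schweinberger and Handcock from all latent variable models. Consider a neighborhood with $m$ nodes, a fixed edge parameter, and a triangle parameter $\theta>0$ such that $m\theta$ is below a small constant. If the edge parameter is positive and $m\ge12$, the squared Hellinger distance to the class of latent variable models has exact order $m^5\theta^6$. With $K$ such neighborhoods, all observed, a consistent test therefore exists if and only if $Km^5\theta^6\to\infty$. When $\theta$ has order $1/m$, this means $m=o(\sqrt n)$, where $n=Km$. For other edge parameters, we prove the same upper bound and a polynomial lower bound whose exponent is set by the first negative cumulant of a Bernoulli variable.

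**Keywords:** local dependence, exponential families, exchangeability, domain consistency, Hellinger distance

## 1. Introduction

An excess of triangles in a network has two standard explanations. Edges may interact, as in exponential-family random graph models (ERGMs). Or edges may be independent given unobserved attributes of the nodes, as in block models and latent space models.

Schweinberger and Handcock (2015), henceforth SH, adopt the first explanation and confine the interactions to neighborhoods. Their Section 2.1 argues for direct over latent dependence. Their Theorem 1 shows that the resulting models are consistent under the addition of whole neighborhoods.

Two questions follow. Can data show that the dependence is direct? And can domain consistency be improved, at least approximately, so that single nodes may be added to a neighborhood? The questions are linked, because the exchangeable random graphs that can be enlarged indefinitely are exactly the latent variable models (Aldous, 1981; Diaconis and Janson, 2008).

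We answer both for the main example of SH, the local triangle model. Suppose that the neighborhoods are observed, have sizes $m_k\ge12$, share a positive edge parameter, and have triangle parameters $0<\theta_k\le\beta/m_k$ for a small constant $\beta$. Both answers depend on

$$\Delta=\sum_{k=1}^K m_k^5\,\theta_k^6. \tag{1}$$

If $\Delta\to\infty$, an explicit test separates the model from all latent variable models at once. If $\Delta\to0$, some latent variable model reproduces the law of the entire graph with vanishing error in total variation.

Section 2 states the results. Section 3 constructs the test and Section 4 constructs the latent variable model. Proofs are in the appendix.

**Other, related work.** Estimation under local dependence was studied by Schweinberger and Stewart (2020) and Stewart (2024). Schweinberger et al. (2020) compared ERGMs with a latent space model empirically, and Graham and Pelican (2019) tested for interactions against additive degree heterogeneity.

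Shalizi and Rinaldo (2013) showed that many ERGMs are not projective, which leaves open how close they are to some other projective model. Lauritzen et al. (2018, 2019) studied which exchangeable graphs are extendible. Their finite de Finetti bounds, like those of Volfovsky and Airoldi (2016), concern small subgraphs and not the whole graph. Liggett et al. (2007) studied extendibility of mean-field spin systems.

Dense ERGMs have been approximated by Bernoulli graphs, mixtures of block models and simpler ERGMs (Chatterjee and Diaconis, 2013; Eldan and Gross, 2018; Reinert and Ross, 2019; Ding and Fang, 2024; Winstein, 2026). Those results use the cut metric or Hamming-type metrics, in which closeness does not rule out a consistent test. We know of no earlier matching bounds on the statistical distance from the triangle model to the full latent class.

## 2. Direct and latent dependence

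### 2.1. Models

Graphs are binary and undirected. Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. The *triangle model* on $m$ nodes is

$$P_{m,\theta}(y)\ \propto\ \Big(\frac p{1-p}\Big)^{\mathrm{edges}(y)}\exp[\theta\cdot\mathrm{triangles}(y)].$$

Its edge parameter is positive when $p>1/2$. The scale $\theta=O(1/m)$ is the one on which the triangle term changes the conditional log odds of an edge by a bounded amount.

The *local triangle model* has neighborhoods $\mathcal A_1,\dots,\mathcal A_K$ with independent subgraphs of laws $P_{m_k,\theta_k}$. Between-neighborhood edges are independent, with an arbitrary common probability.

**Definition: latent variable model.** Let $\zeta,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. A latent variable model is one in which, given these variables,

$$Y_{ij}\overset{\rm ind}{\sim}\mathrm{Bernoulli}\big(W_{kl}(\zeta,U_i,U_j)\big),\qquad i\in\mathcal A_k,\ j\in\mathcal A_l,$$

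for measurable functions with $W_{kl}(\zeta,u,u')=W_{lk}(\zeta,u',u)$. We write $\mathcal L_m$ for the set of such laws on one neighborhood of $m$ nodes. □

A uniform variable can encode attributes of any dimension. The definition therefore restricts neither dimension nor smoothness, and $W_{kl}$ may depend on all sizes and parameters.

### 2.2. Distance to the latent class

Let $H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Let $\kappa_j(p)$ be the $j$-th cumulant of a Bernoulli$(p)$ variable, and let

$$\ell=\min\{j\ge3:\kappa_j(p)<0\}.$$

This number is finite. The Taylor series of $\log(1-p+pe^t)$ has a finite radius of convergence and no real singularity, so it has a negative coefficient by Pringsheim's theorem. Since $\kappa_3=\sigma^2(1-2p)$ and $\kappa_4=\sigma^2(1-6\sigma^2)$, we have $\ell=3$ for $p>1/2$ and $\ell=4$ for $(3-\sqrt3)/6<p\le1/2$.

In the theorems, $\beta,c,C$ are positive constants that depend only on $p$.

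**Theorem 1 (separation).** Let $p\in(0,1)$, $m\ge4\ell$ and $0<\theta\le\beta/m$. Every $Q\in\mathcal L_m$ satisfies
$$H^2(P_{m,\theta},Q)\ge c\,m^{\ell+2}\theta^{2\ell}.\quad\square$$

**Theorem 2 (imitation).** Let $p\in(0,1)$, $m\ge4$ and $0<\theta\le\beta/m$. Some $Q\in\mathcal L_m$ satisfies
$$H^2(P_{m,\theta},Q)\le C\,m^5\theta^6.\quad\square$$

The two bounds match for every $p>1/2$, uniformly in $m$ and $\theta$.

### 2.3. Consequences for local dependence

**Theorem 3.** Let $p>1/2$. Let $\mathbb P$ be a local triangle model with given neighborhoods, $m_k\ge12$ and $0<\theta_k\le\beta/m_k$. With $\Delta$ as in (1):

(a) Every latent variable model $\mathbb Q$ satisfies $1-H^2(\mathbb P,\mathbb Q)\le e^{-c\Delta}$. A single test of all latent variable models against $\mathbb P$ has both error probabilities at most $e^{-c\Delta}$.

(b) Some latent variable model $\mathbb Q$, which has local dependence with the same neighborhoods, satisfies $1-H^2(\mathbb P,\mathbb Q)\ge e^{-C\Delta}$. The error probabilities of any test of $\mathbb Q$ against $\mathbb P$ sum to at least $1-\sqrt{1-e^{-2C\Delta}}$. □

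Under these assumptions, a consistent test exists if and only if $\Delta\to\infty$. We note three implications.

*Bounded neighborhoods.* If the sizes are bounded and $\theta_k=\theta$, the threshold is $\theta\gg K^{-1/6}$. The usual parametric scale for detecting $\theta\ne0$ within the model is $K^{-1/2}$. Showing that transitivity is direct is thus much harder than showing that it is present.

*Growing neighborhoods.* If $m_k=m$ and $\theta_k=b/m$ with fixed $b\in(0,\beta]$, then $\Delta=b^6n/m^2$, where $n=Km$. Direct dependence is testable if and only if $m=o(\sqrt n)$.

*Domain consistency.* The model in (b) can be enlarged one node at a time, consistently and exchangeably within neighborhoods. Conversely, a locally dependent model that can be enlarged indefinitely in this way has within-neighborhood laws in $\mathcal L_{m_k}$, so the proof of (a) applies to it. Theorem 1 of SH can therefore be strengthened to single nodes, at a vanishing cost in total variation, if and only if $\Delta\to0$. The enlarged graphs need not follow triangle models, so there is no conflict with Shalizi and Rinaldo (2013).

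## 3. Construction of the test

In a latent variable model, distinct nodes attach to a fixed set of other nodes in a conditionally independent and identically distributed way. Certain averages are then squared norms. This is reflection positivity (Lovász and Szegedy, 2006), and the triangle model violates it at the complete bipartite graph $K_{2,\ell}$. We isolate the violation with the roots-of-unity formula for cumulants of Good (1975).

Choose $r=\lfloor m/(2\ell)\rfloor$ disjoint groups of $\ell$ nodes, and label the nodes of group $a$ by $(a,1),\dots,(a,\ell)$. Call the remaining nodes *columns*, and denote their set by $\mathcal Z$. With $\omega=e^{2\pi\mathrm i/\ell}$, let

$$V_{az}=\frac1\ell\sum_{j=1}^\ell\omega^jY_{(a,j),z},\qquad
h_{ab}=\binom{|\mathcal Z|}{\ell}^{-1}\mathrm{Re}\sum_{S\subseteq\mathcal Z,\,|S|=\ell}\ \prod_{z\in S}V_{az}\overline{V}_{bz}.$$

Put $X=\sum_{a<b}h_{ab}$ and $X_2=\sum_{a<b}h_{ab}^2$. A latent variable model could make the mean of $X$ nonnegative through rare large values. To control these, we truncate $X$ and compensate with $X_2$. Let $\psi(t)=\max(-1,\min(t,1))$ and

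$$g=1-\frac{\psi(\lambda X)+A_0\min(\lambda^2X_2,1)}{2A_0+2}\ \in\ [1/2,3/2].$$

**Proposition 1.** Assume the conditions of Theorem 1. There are an absolute constant $A_0$ and a constant $c_0>0$ such that, for $\lambda=c_0(m\theta)^\ell$,
$$\sup_{Q\in\mathcal L_m}\mathbb E_Q\,g\le1,\qquad \mathbb E_{P_{m,\theta}}\,g^{-1}\le1-c\,m^{\ell+2}\theta^{2\ell}.\quad\square$$

The test of Theorem 3 rejects when the product of these statistics over neighborhoods is large.

## 4. Construction of the latent variable model

We use a colored version of the random intersection graphs of Karoński et al. (1999).

**Definition: feature model.** A *template* consists of an intensity $D>0$, finitely many roles $u$ with weights $w_u>0$, and a symmetric map that gives each pair of roles $(u,u')$ either a color $c(u,u')$ or no color.

A *feature model* has finitely many templates and a link function $f$. Each template independently generates a Poisson$(D/\theta^2)$ number of features. Each node joins each feature independently, taking role $u$ with probability $\theta w_u$ and staying out otherwise. Let $N_{ij}(c)$ count the features in which the roles of $i$ and $j$ have color $c$. Given the counts, edges are independent with probabilities $f(N_{ij})$. □

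Feature models belong to $\mathcal L_m$, with $\zeta$ encoding the numbers of features and $U_i$ the memberships of node $i$.

Call a family of feature models *bounded* if the roles and colorings are fixed, the intensities and weights lie in a compact subset of $(0,\infty)$, and all links take values in one interval $[\eta,1-\eta]$ with $\eta>0$.

**Proposition 2.** For each $p\in(0,1)$ there are a bounded family and $\beta>0$ with the following property. Whenever $m\ge4$ and $0<\theta\le\beta/m$, some member has the same four-node marginals as $P_{m,\theta}$. □

**Proposition 3.** For each bounded family there are $\beta,C>0$ with the following property. Whenever $m\ge4$ and $0<\theta\le\beta/m$, every member $Q$ with the same four-node marginals as $P_{m,\theta}$ satisfies $H^2(P_{m,\theta},Q)\le Cm^5\theta^6$. □

These propositions explain the rate. The first discrepancies involve five nodes and have size $O(\theta^3)$, and their squares add over $O(m^5)$ sets of nodes.

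## 5. Discussion

SH found that the local triangle model predicts triangles better than a stochastic block model. Our results concern the stronger claim that no latent structure explains the data. In the setting of Theorem 3, that claim can be established exactly when $\Delta\to\infty$. The imitating model uses of order $\theta^{-2}$ features per neighborhood, so the triangle model remains the far more economical description.

The results have three limitations. The constant $\beta$ is small and not explicit, so strong transitivity is not covered. The test requires observed neighborhoods and a specified alternative. For $p\le1/2$, Theorems 1 and 2 leave a gap, and we do not know whether $m^{\ell+2}\theta^{2\ell}$ is the true order.

## A. Proofs

We identify a graph $F$ with its edge set. We write $v(F)$ for the number of nodes it spans and $\kappa(F)$ for the joint cumulant of $(Y_e)_{e\in F}$. Constants may change from line to line, and $\beta$ is decreased finitely many times.

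### A.1. Cluster expansions

Cluster expansions were applied to ERGMs by Yin (2012). We need a version that also covers feature models.

A *cell* is a set of three or four nodes. A *polymer* $\gamma$ is a nonempty set of cells that is connected under the relation of sharing a pair of nodes. Its order is $\|\gamma\|=\sum_{S\in\gamma}(|S|-2)$, and it *covers* the pairs contained in its cells. Polymers are *compatible* if they cover no common pair. A *cluster* $\Gamma$ is a finite multiset of polymers that is connected under incompatibility, and its order is the sum of their orders. A cluster of order $j$ covers at most $3j$ pairs and spans at most $j+2$ nodes.

For complex weights $z_\gamma$, let $\Xi(z)$ be the sum of $\prod z_\gamma$ over all pairwise compatible families. We use the following theorem (Kotecký and Preiss, 1986; Friedli and Velenik, 2017, Theorem 5.4). Suppose $|z_\gamma|\le\bar z_\gamma$ and, for every $\gamma$,
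$$\sum_{\gamma'\text{ incompatible with }\gamma}\bar z_{\gamma'}e^{\|\gamma'\|}\le\|\gamma\|.$$
Then
$$\log\Xi(z)=\sum_\Gamma\phi(\Gamma)\prod_{\gamma\in\Gamma}z_\gamma,\qquad
\sum_\Gamma|\phi(\Gamma)|\prod_{\gamma\in\Gamma}\bar z_\gamma\le\sum_\gamma\bar z_\gamma e^{\|\gamma\|},$$
where $\phi(\Gamma)$ depends only on multiplicities and incompatibilities.

Take $\bar z_\gamma=(100m)^{-\|\gamma\|}$. Let $u_n$ be the sum of $\bar z_\gamma e^{\|\gamma\|}$ over polymers with at most $n$ cells that cover a given pair. Removing a cell through that pair leaves components attached to distinct pairs of the cell. Hence $u_{n+1}\le0.03(1+u_n)^6$, and $u_n\le1/3$ by induction. The hypothesis follows, and

$$\sum_{\|\Gamma\|=j}|\phi(\Gamma)|\le m^2(100m)^j. \tag{2}$$

By symmetry, the clusters that contain $v$ given nodes account for a fraction at most $((j+2)/m)^v$ of this sum. For fixed $A,v,i$ and $200Am\theta\le1/2$, it follows that

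$$\sum_{\substack{\Gamma\text{ contains the }v\text{ nodes}\\ \|\Gamma\|\ge i}}|\phi(\Gamma)|(2A\theta)^{\|\Gamma\|}\le C\,m^{2-v}(m\theta)^i. \tag{3}$$

Every such cluster has order at least $v-2$.

Call a law $R$ *weak*, with constant $A$, if $R(y)\propto B_\rho(y)\,\Xi(z(y))$. Here $B_\rho$ is a Bernoulli graph law with $0<\rho<1$, each $z_\gamma(y)$ is real and depends only on the pairs covered by $\gamma$, and $|z_\gamma(y)|\le(A\theta)^{\|\gamma\|}$.

The triangle model is weak with $A=2$. To see this, expand $\prod_T[1+(e^\theta-1)y_T]$, where $y_T$ indicates that the triple $T$ is a triangle.

**Lemma 1.** Fix $A$ and let $m\theta$ be sufficiently small.

(a) Under a weak law, the joint cumulant of a fixed number of edge variables spanning $v$ nodes is $O(\theta^{v-2})$. Repetitions are allowed.

(b) Under $P_{m,\theta}$, we have $\mathbb EY_e=p+O(m\theta)$. For fixed $F$ with $v=v(F)\ge3$,
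$$\kappa(F)=\theta^{v-2}\Big[\sum_{\mathcal T}\partial_F\,\kappa^h(Y_T:T\in\mathcal T)+O(m\theta)\Big].$$
The sum is over polymers of $v-2$ triples that cover $F$. The cumulant $\kappa^h$ is taken under independent edges with log odds $\mathrm{logit}(p)+h_e$, and $\partial_F=\prod_{e\in F}\partial/\partial h_e$ at $h=0$.

(c) Weak laws $R,R'$ with the same four-node marginals satisfy $H^2(R,R')\le Cm^5\theta^6$.

*Proof.* (a) Compatible polymers involve disjoint sets of pairs. For complex $h$ with $|h_e|\le1/2$, this gives
$$\mathbb E_Re^{\langle h,Y\rangle}=\prod_e(1-\rho+\rho e^{h_e})\cdot\frac{\Xi(\mathbb E^hz)}{\Xi(\mathbb E^0z)},$$
where $\mathbb E^h$ integrates against the normalized tilt of $B_\rho$. Each factor of that complex measure has total variation at most $1/\cos(1/2)<2^{1/3}$. Thus $|\mathbb E^hz_\gamma|\le(2A\theta)^{\|\gamma\|}$.

The case of one distinct edge is trivial. Otherwise, only clusters covering all the edges contribute to the mixed derivative of the logarithm. Cauchy's estimate and (3) prove (a).

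(b) The statement about the mean follows from (3) with $v=2$ and $i=1$. In $\kappa(F)$, the clusters of order at least $v-1$ contribute $O(\theta^{v-2}m\theta)$.

A contributing cluster of order $v-2$ uses $v-2$ distinct triples, which form a polymer $\mathcal T$. For given $\mathcal T$, these clusters sum to $(e^\theta-1)^{v-2}$ times the coefficient of $\prod t_T$ in $\log\mathbb E^h\prod_{T\in\mathcal T}(1+t_TY_T)$. That coefficient is $\kappa^h(Y_T:T\in\mathcal T)$.

(c) Let $L(F)=\log R(Y_e=1\text{ for all }e\in F)$. Up to a constant, $L(F)$ is $|F|\log\rho$ plus the value of $\log\Xi$ at the weights $\mathbb E^0(z_\gamma\mid Y_e=1,\ e\in F)$. Put
$$\widehat L(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}L(F').$$
If $v(F)\le4$, this is the same for $R$ and $R'$. If $v(F)\ge5$, only clusters covering $F$ contribute, and (3) gives $|\widehat L(F)|\le C2^{|F|}\theta^3$.

By Möbius inversion, the two values of $L(F)$ differ by at most $C3^{|F|}\theta^3$, and so do their exponentials. By inclusion–exclusion, the marginals of $R$ and $R'$ on any $q$ pairs differ by at most $C7^q\theta^3$ in $\ell^1$.

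The symmetrized Kullback–Leibler divergence bounds $H^2$, so
$$H^2(R,R')\le(\mathbb E_R-\mathbb E_{R'})(\log R-\log R').$$
Expand both logarithms. Constants, linear terms and clusters on at most four nodes cancel. The other clusters have order $j\ge3$. By (2), their total is at most
$$C\theta^3\sum_{j\ge3}7^{3j}\,m^2(100Am\theta)^j\le Cm^5\theta^6.\quad\square$$

### A.2. Proof of Proposition 1

*Step 1: the mean under $P=P_{m,\theta}$.* A polymer of $\ell$ triples on $\ell+2$ nodes covers $2\ell+1$ pairs. If it covers the triangle-free graph $K_{2,\ell}$, each of its triples contains the one extra pair. Since $\ell\ge3$, that pair joins the two nodes of the small side. The polymer is therefore unique, and its cumulant is $\kappa_\ell(p)$ times the probabilities of the other $2\ell$ edges. Lemma 1(b) gives

$$\kappa(K_{2,\ell})=\theta^\ell\big[\sigma^{4\ell}\kappa_\ell(p)+O(m\theta)\big]\le-c\,\theta^\ell. \tag{4}$$

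We expand moments of the variables $V_{az},\overline V_{az}$ over set partitions into products of cumulants. Two rules apply to a block of the partition.

- A cyclic shift of group $a$ preserves $P$ and multiplies every $V_{az}$ by the same primitive $\ell$-th root of unity. A block therefore vanishes unless, for each group, its numbers of conjugated and unconjugated factors agree modulo $\ell$. In particular, singletons vanish.
- By Lemma 1(a), a block involving $n_1$ groups and $n_2$ columns is $O(\theta^{n_1+n_2-2})$. Call $n_1+n_2-2\ge0$ its *exponent*.

Only two partitions of $\prod_{z\in S}V_{az}\overline V_{bz}$ survive. The partition by group contributes $O(\theta^{2\ell-2})$. The one-block partition contributes $\ell^{2-2\ell}\kappa(K_{2,\ell})+O(\theta^{\ell+1})$, where the main term uses one node from each group. By (4),

$$\mathbb E_PX\le-c\,m^2\theta^\ell. \tag{5}$$

*Step 2: second moments under $P$.* Consider a term of $h_{ab}h_{a'b'}$ with column sets $S,S'$. Suppose it involves $q\in\{2,3,4\}$ groups and $|S\cup S'|=\ell+j$, where $0\le j\le\ell$. There are $O(m^{q+\ell+j})$ such terms, each with coefficient $O(m^{-2\ell})$. We show that every surviving partition has total exponent at least $q-2+j$.

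If $q=2$, there are $4j$ factors with columns in $S\triangle S'$, and each occurs once. Take a block that contains $n\ge1$ of them. If it involves both groups, it has at least $n/2$ columns. If it involves one group, it has at least $\max(n,2)$ columns. In both cases its exponent is at least $n/2$, so the total is at least $2j$.

If $q=3$, each of the two unshared groups has all its factors in one block. If this is the same block, its exponent is at least $\ell+j$. Otherwise the total is at least $2\ell-2\ge j+1$.

If $q=4$, every group has all its factors in one block. A single block has exponent $\ell+j+2$. With $n\ge2$ blocks, the total is at least $n(\ell-2)+4\ge j+2$.

Since $\theta\le1/m$, we obtain

$$\mathbb E_PX^2+\mathbb E_PX_2\le C\,m^{2-\ell}. \tag{6}$$

*Step 3: latent variable models.* Let $Q\in\mathcal L_m$, and condition throughout this step on $\zeta$ and $(U_z)_{z\in\mathcal Z}$. Then $h_{ab}=\langle\xi_a,\xi_b\rangle$ for independent and identically distributed real vectors with $\|\xi_a\|\le1$.

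Put $s^2=\mathbb Eh_{12}^2$. The matrix $\mathbb E\xi_1\xi_1^\top$ has Frobenius norm $s$, so $\mathbb E\langle v,\xi_1\rangle^2\le s\|v\|^2$ for every vector $v$. Consequently,
$$\mathbb Eh_{12}=\|\mathbb E\xi_1\|^2\ge0,\qquad \mathbb E\big[\mathbb E(h_{12}\mid\xi_1)^2\big]\le s\,\mathbb Eh_{12},\qquad \mathbb E(h_{12}^2\mid\xi_1)\le s.$$

For $0<\lambda\le1$, write $x=\lambda\mathbb EX\ge0$ and $y=\lambda^2\mathbb EX_2$. Each pair of groups overlaps $2(r-2)\le3\binom r2^{1/2}$ other pairs. Summing covariances gives
$$\mathbb V(\lambda X)\le y+3x\sqrt y,\qquad \mathbb E\big[(\lambda^2X_2)^2\big]\le y+3y^{3/2}+y^2\le3(y+y^2).$$
The bound $\min(t,1)\ge t/(1+t)$ and the Cauchy–Schwarz inequality yield
$$\mathbb E\min(\lambda^2X_2,1)\ge\frac{y}{4+3y}\ge\frac{\min(y,1)}7.$$

We claim that $\mathbb E\psi(\lambda X)\ge-2500\min(y,1)$. This is trivial for $y\ge1/2500$, so let $y$ be smaller.

- If $x\le1$, then $\psi(t)\ge t-t^2/4$ gives $\mathbb E\psi(\lambda X)\ge-y/4$.
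- If $x>1$, Chebyshev's inequality bounds the probability of $\lambda X<x/2$ by $4(y+3\sqrt y)<1/3$. Hence $\mathbb E\psi(\lambda X)\ge0$.

With $A_0=7\cdot2500$, the conditional mean of $g$ is at most one. Thus $\mathbb E_Qg\le1$.

*Step 4: conclusion.* Use $\psi(t)\le t+t^2/4$, together with $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le1/2$. By (5) and (6),
$$\mathbb E_Pg^{-1}\le1-c\lambda m^2\theta^\ell+C\lambda^2m^{2-\ell}.$$
Take $\lambda=c_0(m\theta)^\ell$ with $c_0$ small. □

### A.3. Proof of Proposition 2

An exchangeable law on four nodes is determined by the ten numbers $x_F=\kappa(F)/\theta^{v(F)-2}$. Four of the graphs $F$ are the edge $K_2$, the triangle $K_3$, the cycle $C_4$ and the diamond $\Diamond$, which is $K_4$ less an edge. The other six form the set
$$\mathcal J=\{P_3,\ 2K_2,\ P_4,\ K_{1,3},\ \text{paw},\ K_4\}.$$
Here $P_j$ is the path on $j$ nodes, and the paw is a triangle with a pendant edge.

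By Lemma 1(b), the triangle model has $x=x^*+O(m\theta)$, where $x^*$ depends only on $p$. The entries we need are

$$\begin{gathered}x^*_{K_2}=p,\qquad x^*_{K_3}=\sigma^6,\qquad x^*_{C_4}=2\sigma^{10},\qquad x^*_\Diamond=(1-2p)\sigma^{10},\\ x^*_{P_3}=p\sigma^4>0,\qquad x^*_{2K_2}=4p^2\sigma^6>0.\end{gathered} \tag{7}$$

For the four-node entries, note that the covariance of two adjacent triangles is the variance of their common edge times the probabilities of their four other edges.

We match the first four coordinates with one group of templates and the coordinates in $\mathcal J$ with six small corrections. A fixed-point argument then removes the remaining errors.

*Step 1: cumulants of a feature model.* Group the templates into *layers* with disjoint sets of colors. Let the link be a sum of bounded functions, one for each layer. The conditional edge probabilities are then sums of independent random fields. Joint cumulants of distinct edges equal those of their conditional probabilities, so the contributions of the layers add.

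Consider one layer, with function $f$. For an assignment $u$ of roles from one template to a set of nodes, put $\nu(u)=D\prod_iw_{u_i}$. Sums over $u$ include a sum over templates. The count vector $N$ of one pair has independent Poisson entries whose means do not depend on $\theta$. With $\nabla_c$ the forward difference in coordinate $c$, put
$$\alpha_c=\mathbb E\nabla_cf(N),\qquad\alpha_{cc'}=\mathbb E\nabla_c\nabla_{c'}f(N).$$
Set $\alpha=0$ for uncolored pairs.

The layer contributes $\mathbb Ef(N)$ to $x_{K_2}$. For $v(F)\in\{3,4\}$, it contributes

$$\sum_{u\text{ on }V(F)}\nu(u)\prod_{ij\in F}\alpha_{c(u_i,u_j)}+\sum_{ab}\sum_{c,c'}\alpha_{cc'}S_c(i)S_{c'}(j)+O(\theta) \tag{8}$$

to $x_F$. The second sum occurs only for $v(F)=4$. It runs over edges $ab\in F$ whose complementary pair $ij$ is not in $F$, and
$$S_c(i)=\sum_{\substack{u\text{ on }\{a,b,i\}\\ c(u_a,u_b)=c}}\nu(u)\prod_{t\in\{a,b\}:\ ti\in F}\alpha_{c(u_t,u_i)}.$$

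To prove (8), restrict attention to $V(F)$. The numbers of features with member set $T$ and roles $u$ are independent Poisson variables with means $\theta^{|T|-2}\nu(u)(1+O(\theta))$. Expand $\kappa(F)$ in the means with $|T|\ge3$. The derivatives are uniformly bounded for bounded $f$.

A cumulant vanishes if its variables split into two independent groups. Up to order $\theta^{v(F)-2}$, only two configurations therefore remain. The first is one feature on $V(F)$. The second is a pair of features on $abi$ and $abj$, with $ab\in F$ and $ij\notin F$.

The multilinear coefficients may be computed with counts $n,n'\in\{0,1\}$. An edge in one feature has a conditional mean that is affine in $n$, with slope $\alpha_c$. This gives the first sum. For the shared edge $ab$, only the term $\alpha_{cc'}nn'$ connects the two groups of variables. This gives the second sum.

*Step 2: six corrections.* Let $J\in\mathcal J$ and let $I$ be a compact interval, with $I\subset(0,\infty)$ if $J\in\{P_3,2K_2\}$. We construct a layer with functions $f_b$, continuous in $b\in I$, whose contribution to $x_J$ tends to $b$ as $\theta\to0$. Both $\sup|f_b|$ and all other limiting contributions will be as small as we wish.

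Give the nodes of $J$ weights $w_v$ and its edges amplitudes $a_e$, to be specified below. The layer is defined as follows.

- A role is a node $v$ of $J$ together with signs $(\epsilon_e)_{e\ni v}$ whose product is one. The roles at $v$ share the weight $w_v$ equally.
- There is one template for each sign vector $(\chi_e)_{e\in J}$ with product one. The templates share the intensity $D=1/\max_{vv'\in J}w_vw_{v'}$ equally.
- Roles $(v,\epsilon)$ and $(v',\epsilon')$ have color $(e,\chi_e\epsilon_e\epsilon'_e)$ if $e=vv'\in J$. Otherwise they have no color.

Let $Z_e=N(e,+)-N(e,-)$. This variable is symmetric and involves at most two features on average. Put
$$f=\sum_{e\in J}a_e\,\frac{\mathrm{sign}(Z_e)}{\mathbb E\,\mathrm{sign}(Z_e+1)}.$$
Each denominator is at least $\Pr(Z_e=0)\ge\exp(-2)$, and $\alpha_{(e,\pm)}=\pm a_e$.

The second sum in (8) vanishes. Indeed, $\alpha_{(e,s),(e',s')}$ is zero for $e\ne e'$ and is proportional to $s+s'$ for $e=e'$. It thus suffices to show $S_{(e,+)}(i)+S_{(e,-)}(i)=0$. Each term of this sum carries $\chi$ on one edge, or on two distinct edges of a triangle in $J$, and so averages to zero.

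The first sum in (8) is a sum over homomorphisms $F\to J$. Averaging over $\chi$ removes a homomorphism unless all edges of $J$ are used with the same parity. This leaves only $F\cong J$ or $F\in\{P_3,2K_2,C_4\}$, for the following reasons.

- If all uses are even, or if $J=P_3$, then $F$ has an even number of edges and cannot be the paw or $K_4$.
- If all uses are odd and $v(J)=4$, then the map is an isomorphism.

Averaging over $\epsilon$ further requires that leaves of $F$ map to leaves of $J$. A surviving map of $C_4$ identifies two opposite nodes, and so contributes at most $D\max_{vv'}(w_vw_{v'}a_{vv'}^2)^2$.

Let $L$ be a large power of two. For $J=K_4$ we make one addition. Each role also carries a uniform mark $t\in\mathbb F_2^{2n}$, where $2^n=L^4$. The sign of a pair is multiplied by $(-1)^{q(t+t')}$, where $q$ is the quadratic form $t\mapsto t^{(1)}t^{(2)}+\dots+t^{(2n-1)}t^{(2n)}$. Since
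$$\sum_{i<j\le4}q(t_i+t_j)=q(t_1+t_2+t_3+t_4),$$
the marks multiply the $K_4$ term by $2^{-n}=L^{-4}$. Since $\mathbb E_t(-1)^{q(t_1+t)+q(t_3+t)}=\mathbf 1\{t_1=t_3\}$, they multiply the $C_4$ terms by $L^{-8}$.

The table gives the parameters and the resulting orders of magnitude. The paw has triangle $012$ and pendant edge $03$.

| $J$ | weights | amplitudes | $x_{P_3}$ | $x_{2K_2}$ | $x_{C_4}$ |
|---|---|---|---|---|---|
| $P_3$ | center $1$, leaves $L^2$ | $L^{-1}$ | $1$ | $0$ | $L^{-2}$ |
| $2K_2$ | $L$ | $L^{-1}$ | $L^{-1}$ | $1$ | $L^{-2}$ |
| $P_4$, $K_{1,3}$ | $L^3$ | $L^{-2}$ | $L^{-1}$ | $0$ | $L^{-2}$ |
| paw | $w_0=1$, $w_1=w_2=L^8$, $w_3=L^{16}$ | $a_{01}=a_{02}=L^{-1}$, $a_{12}=L^{-5}$, $a_{03}=L^{-9}$ | $L^{-2}$ | $0$ | $L^{-4}$ |
| $K_4$ | $L^5$ | $L^{-1}$ | $0$ | $0$ | $L^{-2}$ |

In every row, each surviving map $J\to J$ contributes exactly one. Hence $x_J$ is a positive constant independent of $L$.

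In the first two rows, rescale all amplitudes by a constant multiple of $\sqrt b$. In the others, rescale one amplitude by a constant multiple of $b$. Taking $L$ large gives the required layer.

*Step 3: a link for the main layer.* Let $p\le1/2$. We claim that there is $\mu>0$ such that, for $N\sim\mathrm{Poisson}(\mu)$ and $G=(N-\mu)/\sqrt\mu$, the point

$$\big(p,\ \sigma/\sqrt2,\ 1/2-p\big) \tag{9}$$

is interior to the convex set of vectors
$$(f_0,f_1,f_2)=\mathbb E\big[f(N)\,(1,\ G,\ G^2-1)\big],\qquad0\le f\le1.$$

Suppose a standardized variable $G$ is positively correlated with a Bernoulli$(p)$ variable $B$, and $\mathbb V(G\mid B)\equiv1/2$. Then $\mathbb E(G\mid B)=(B-p)/(\sigma\sqrt2)$, and $f=\Pr(B=1\mid G)$ gives (9). If $0<f<1$ on a set where $1,G,G^2$ are linearly independent, small perturbations of $f$ show that the point is interior. We construct $B$ in two cases.

First let $p\le1/3$. For $t\in[0,1]$, let $\mu'\in(0,1)$ solve $e^{-\mu'}(\mu'+t\mu'^2/2)=p$, and let $N'\sim\mathrm{Poisson}(\mu')$. Set $B=1$ if $N'=1$, and with probability $t$ if $N'=2$. Otherwise set $B=0$. Then
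$$\mathbb V(N'\mid B=1)=\frac{t\mu'/2}{(1+t\mu'/2)^2}<\frac{\mu'}2.$$
At $t=0$, this variance is below $\mathbb V(N'\mid B=0)$. At $t=1$ we have $\mu'<0.42$, so it exceeds $0.34\mu'$, whereas
$$\mathbb V(N'\mid B=0)\le\tfrac32\,\mathbb E(N'^2;N'\ge3)=\tfrac32\,\mu'\big[1+\mu'-e^{-\mu'}(1+2\mu')\big]<0.32\mu'.$$
For some $t$, the two conditional variances therefore have a common value $\tau<\mu'/2$.

Obtain $N$ by adding to $N'$ an independent Poisson variable with mean $\mu'-2\tau$. Then $\mu=2(\mu'-\tau)$ and $\mathbb V(N\mid B)\equiv\mu/2$. The correlation is positive because $\mathbb E(N'\mid B=1)\ge1>\mu'$. Finally, $0<f(n)<1$ for all $n\ge1$.

Next let $1/3\le p\le1/2$. Let $G'$ be standard normal with distribution function $\Phi$. Set $B=0$ exactly when $\Phi(G')\in[a,a+1-p]$, where $0\le a\le p$.

The function $(\Phi^{-1})'$ is positive and convex. Writing a variance as half the mean squared difference of two independent copies shows that $\mathbb V(G'\mid B=0)$ is convex in $a$. It is thus largest on a half-line. The variance $\mathbb V(G'\mid G'\le z)$ increases with $z$ (Sampford, 1953) and is below $0.47$ at $z=\Phi^{-1}(2/3)$. Hence $\mathbb V(G'\mid B=0)<1/2$ for all $a$.

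The same monotonicity gives $\mathbb V(G'\mid B=0)\ge\mathbb V(G'\mid B=1)$ at $a=0$. The reverse inequality holds at $a=p/2$. For some $a$, the two variances therefore have a common value $\tau<1/2$.

Add independent normal noise of variance $1-2\tau$, standardize, and choose the sign to make the correlation positive. This gives (9) for a standard normal $G$ and a continuous $f$ with values in $(0,1)$. The point thus lies inside a simplex whose vertices come from four continuous functions with values in $[0,1]$. By the central limit theorem and uniform integrability, the same holds for the standardized Poisson variable when $\mu$ is large. This proves the claim.

For $p>1/2$, apply the claim to $1-p$ and replace $f$ by $1-f$. This gives the interior point $(p,-\sigma/\sqrt2,1/2-p)$.

In both cases, take a simplex around the point and shrink its four functions slightly toward $1/2$. All nearby vectors $(f_0,f_1,f_2)$ are then attained by functions that depend continuously on the vector and take values in some interval $[2\eta,1-2\eta]$.

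*Step 4: the main layer.* Let $M$ be the adjacency matrix of a regular graph of density $d$, with loops allowed. Let $t_F$ be the homomorphism density of $F$ in the kernel $M-d$. Put
$$R(u,u')=\mathbb E_y\,(M_{uy}-d)(M_{u'y}-d),$$
where $y$ is a uniform vertex. Then
$$t_{K_3}=\mathbb E(MR),\qquad t_{C_4}=\mathbb ER^2,\qquad t_\Diamond=\mathbb E[(M-d)R^2],$$
with entrywise products and uniform $u,u'$. We need a sequence of graphs with $d\to0$ and

$$\frac{d\,t_{C_4}}{t_{K_3}^2}\to1,\qquad\frac{d\,t_\Diamond}{t_{K_3}^2}\to1,\qquad\frac{d\,t_{K_4}}{t_{K_3}^2}\to\vartheta\in\{0,1\}. \tag{10}$$

For $p\le1/2$, take $M$ to be the identity matrix of size $1/d$. Then $R=d(M-d)$, so $t_{K_3}\sim d^2>0$. Also $t_{C_4}\sim t_\Diamond\sim t_{K_4}\sim d^3$, and (10) holds with $\vartheta=1$.

For $p>1/2$, take the collinearity graph of a generalized quadrangle of order $(s,s^2)$, which exists for every prime power $s$ (Brouwer and Haemers, 2012). It has $(s+1)(s^3+1)$ vertices and degree $s(s^2+1)$. Adjacent vertices have $s-1$ common neighbors, and distinct non-adjacent vertices have $s^2+1$.

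Thus $d\sim s^{-1}$. On adjacent, distinct non-adjacent and equal pairs, $R$ is asymptotic to $-s^{-2}$, $s^{-3}$ and $s^{-1}$, respectively. It follows that $t_{K_3}\sim-s^{-3}$ and $t_{C_4}\sim t_\Diamond\sim s^{-5}$. The same parameters show that every $F\subseteq K_4$ has density $O(s^{-|F|})$ in $M$. Hence $t_{K_4}=O(s^{-6})$, and (10) holds with $\vartheta=0$.

The main layer has one template. Its roles are the vertices of the graph, and $c(u,u')=M_{uu'}\in\{0,1\}$. For a parameter $r>0$, the roles share the total weight $w=r\sqrt\mu\,d/|t_{K_3}|$ equally, and $Dw^2=\mu/d$. Then $N(1)$ has mean $\mu$, and $N(0)$ has mean $\mu_0=\mu(1-d)/d$.

With $f$ from Step 3, use the function
$$f(N(1))+a\tanh\Big(\frac{N(0)-\mu_0}{\sqrt{\mu_0}}\Big),$$
where $a$ is chosen so that $\alpha_0=-\alpha_1d/(1-d)$. Then $a=O(\sqrt d)$, $\alpha_{00}\to0$ and $\alpha_{01}=0$. Moreover,
$$\alpha_{c(u,u')}=\alpha_1\frac{M_{uu'}-d}{1-d}.$$

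By regularity, both sums in (8) vanish if $F$ has a leaf. The second sum occurs only for the diamond, where
$$S_1=-S_0=\pm r\mu^{3/2}\alpha_1^2/(1-d)^2$$
and $\pm$ is the sign of $t_{K_3}$. Poisson summation by parts gives $f_1=\sqrt\mu\,\alpha_1$ and $f_2=\alpha_1+\mu\alpha_{11}$.

Let $\theta\to0$ and then $d\to0$. By (10), the contributions of the main layer tend to

$$x_{K_2}=f_0,\quad x_{K_3}=\pm rf_1^3,\quad x_{C_4}=r^2f_1^4,\quad x_\Diamond=r^2f_1^4f_2,\quad x_{K_4}=\vartheta r^2f_1^6/\mu. \tag{11}$$

The other five are zero.

*Step 5: exact matching.* Let $z$ range over the closed cube of half-width $\delta$ around $x^*$. Set
$$f_0=z_{K_2},\qquad f_1=\pm\frac{z_{K_3}}{\sqrt{z_{C_4}}},\qquad f_2=\frac{z_\Diamond}{z_{C_4}},\qquad r=\frac{\sqrt{z_{C_4}}}{f_1^2}.$$
At $z=x^*$, (7) shows that $(f_0,f_1,f_2)$ is the interior point of Step 3. For small $\delta$, Step 3 therefore supplies $f$, and the first four entries of (11) equal those of $z$.

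Add the layers of Step 2 with $b=z_J$, except that $b=z_{K_4}-\vartheta r^2f_1^6/\mu$ for $K_4$. The positivity in (7) permits this when $\delta$ is small.

Fix $d$ small and $L$ large. The resulting family is bounded, with links in $[\eta,1-\eta]$. Its exact vector $x(z)$ is continuous in $z$. For all small $\theta$, it satisfies $\|x(z)-z\|_\infty\le\delta/2$ on the cube.

If $m\theta$ is small, the vector $x^P$ of the triangle model lies within $\delta/2$ of $x^*$. The map $z\mapsto x^P+z-x(z)$ then sends the cube into itself. Brouwer's theorem gives a fixed point, at which $x(z)=x^P$. □

### A.4. Proof of Proposition 3

Features with many members obstruct a direct use of Lemma 1. We remove them without changing the four-node marginals. Decomposing an intersection graph into Poisson numbers of planted sets is also the starting point of Brennan et al. (2020).

For each template, let $q=\theta\sum_uw_u$. We may assume $mq\le1/2$. For $s\ge4$, define a model $Q_s$ with the same link as $Q$. For each node set $T$ of size $t\in[2,s]$ and each role assignment $u$ on $T$, it has an independent Poisson number of features with mean
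$$b_{s,t}\,\theta^{t-2}\nu(u),\qquad b_{s,t}=\sum_{j=0}^{s-t}\binom{m-t}j(-q)^j\in[1/2,1].$$
If $s\ge m$, then $b_{s,t}=(1-q)^{m-t}$ and $Q_s=Q$.

Let $\tau_u$ shift the array of counts by one feature with roles $u$. The counts under $Q_s$ are compound Poisson, with generator

$$\mathcal G_s=\sum_{T,u}b_{s,|T|}\,\theta^{|T|-2}\nu(u)(\tau_u-I)=\sum_{F:\ v(F)\le s}\theta^{v(F)-2}\nu(F)\,\nabla_F. \tag{12}$$

The last sum runs over nonempty edge-colored graphs. The operator $\nabla_F$ is the product of the forward differences in the corresponding counts. The number $\nu(F)$ is the sum of $\nu(u)$ over the assignments on $V(F)$ that give the edges of $F$ their colors.

To verify (12), fix an assignment $u$ on a set $S$. By inclusion–exclusion, the sum of $\nabla_F$ over the graphs that are colored by $u$ and span exactly $S$ equals
$$\sum_{T\subseteq S}(-1)^{|S\setminus T|}(\tau_{u|T}-I).$$
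Summing over $S\supseteq T$ and over the roles outside $T$ produces $b_{s,|T|}$.

*Step 1: from the triangle model to $Q_4$.* An operator $\nabla_F$ with $v(F)\ge5$ annihilates every function of the counts on four nodes. By (12), $Q_4$ and $Q$ have the same four-node marginals.

The law $Q_4$ is weak. Cells $S$ are occupied by features independently, with odds $O(\theta^{|S|-2})$. Given the features on cells, the edges are independent with probabilities in $[\eta,1-\eta]$, and uncovered pairs have a common probability $\rho$.

Let $z_\gamma(y)$ be the product of the odds of the cells of $\gamma$, times the conditional mean of the likelihood ratio to $B_\rho$ on the pairs covered by $\gamma$. That ratio is at most $\eta^{-3\|\gamma\|}$, so $|z_\gamma(y)|\le(A\theta)^{\|\gamma\|}$ for a constant $A$. Lemma 1(c) gives
$$H^2(P_{m,\theta},Q_4)\le Cm^5\theta^6.$$

*Step 2: from $Q_4$ to $Q_s$.* Interpolate the Poisson means linearly. Along the path, let $N^\circ_{e,c}$ count the two-member features of color $c$ on the pair $e$. These variables are independent of each other and of the larger features. Their means $\mu_{e,c}$ are bounded away from zero.

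A Poisson$(\mu)$ variable satisfies $\mathbb E\nabla\varphi(N)=\mathbb E[\varphi(N)(N/\mu-1)]$. By (12), the derivative of the probability of a graph $y$ along the path is therefore $\mathbb E[\mathbf 1\{Y=y\}\Lambda]$, where
$$\Lambda=\sum_{5\le v(F)\le s}\theta^{v(F)-2}\nu(F)\prod_{(e,c)\in F}\Big(\frac{N^\circ_{e,c}}{\mu_{e,c}}-1\Big).$$
By the Cauchy–Schwarz inequality, the Fisher information in $Y$ is at most $\mathbb E\Lambda^2$. The summands of $\Lambda$ are orthogonal, so for a constant $C_1\ge2$,
$$\mathbb E\Lambda^2\le\sum_{v=5}^sm^v\theta^{2v-4}C_1^{v^2}\le C_1^{25}\,m^5\theta^6\sum_{v=5}^s\big(m\theta^2C_1^{s+5}\big)^{v-5}.$$

Let $s$ be the largest integer with $\theta C_1^{s+5}\le1/2$. For small $\beta$, we have $s\ge4$ and $s\asymp\log(1/\theta)$. Since $m\theta\le1$, the last sum is at most two. Integrating along the path gives
$$H^2(Q_4,Q_s)\le\tfrac18\sup\mathbb E\Lambda^2\le Cm^5\theta^6.$$

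*Step 3: from $Q_s$ to $Q$.* For $t\le s$, the alternating series bound gives
$$|b_{s,t}-(1-q)^{m-t}|\le\frac{(mq)^{s+1-t}}{(s+1-t)!}.$$
For each template, the sum of $\theta^{t-2}\nu(u)$ over all sets of size $t$ and their assignments is at most $D\theta^{-2}(mq)^t/t!$.

The Poisson means under $Q_s$ and $Q$, including those with $t>s$, thus differ in total by at most $C\theta^{-2}/s!$. This is $O(\theta^6)$, because $s\asymp\log(1/\theta)$. Coupling the Poisson variables gives the same bound for the total variation distance, and hence for $H^2(Q_s,Q)$.

The triangle inequality for $H$ completes the proof. □

### A.5. Proofs of the theorems

*Proof of Theorem 1.* By the Cauchy–Schwarz inequality,
$$1-H^2(P,Q)\le(\mathbb E_Qg\cdot\mathbb E_Pg^{-1})^{1/2}.$$
Apply Proposition 1. □

*Proof of Theorem 2.* Apply Proposition 3 to the model supplied by Proposition 2. □

*Proof of Theorem 3.* Here $\ell=3$.

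(a) Let $T$ be the product of the statistics $g$ over the neighborhoods. Under a latent variable model, given $\zeta$, the within-neighborhood subgraphs are independent with laws in $\mathcal L_{m_k}$. Proposition 1 gives $\mathbb E_{\mathbb Q}T\le1$ and, for a suitable $c$, $\mathbb E_{\mathbb P}T^{-1}\le e^{-2c\Delta}$.

The bound on $H$ follows as in Theorem 1. By Markov's inequality, the test that rejects when $T\ge e^{c\Delta}$ has both error probabilities at most $e^{-c\Delta}$.

(b) Use the law $Q^{(k)}$ of Theorem 2 independently in each neighborhood, and leave the between-neighborhood law unchanged. Since $m_k^5\theta_k^6\le\beta^6$, we may assume that every squared distance is at most $1/2$. Then
$$1-H^2(\mathbb P,\mathbb Q)=\prod_k\big[1-H^2(P_{m_k,\theta_k},Q^{(k)})\big]\ge e^{-C\Delta}.$$
The total variation distance is at most $\sqrt{1-(1-H^2)^2}$, which gives the bound on the error probabilities. □
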